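# Distributed Optimization at a Near-Optimal Rate in Almost Every MIMO Multiple Access Channel with Imperfect and Delayed Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a distributed algorithm, annealed water-filling, for maximizing the sum rate of a static Gaussian MIMO uplink from noisy and outdated gradient measurements. Suppose that the errors are unbiased with bounded variance, that each user updates at a positive rate, and that the delays at step $n$ are $O(n/\log n)$. Then, for almost every channel, the transmitted covariances are almost surely within $O(\log^{1+\varepsilon}n/n)$ of the sum capacity, with a random, channel-dependent constant. This is optimal up to the logarithm: with Gaussian errors and at least one multi-antenna user, no algorithm achieves $o(1/n)$ on a set of channels of positive measure. The rate follows from a bound that holds for every schedule in which all users update infinitely often, provided that the total step size taken during a delay tends to zero. Under these weaker conditions, the algorithm converges to the exact sum capacity on every channel, whereas matrix exponential learning can fail to do so.

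**Key-words:** Distributed optimization; multiple access channels; MIMO; asynchronous stochastic approximation; convergence rates.

## 1 Introduction

Multi-antenna transmitters that share a receiver attain the channel's sum capacity when their signal covariance matrices jointly solve a concave semidefinite program. If the users have exact measurements and take turns, iterative water-filling solves this program [1]. In a decentralized network, however, measurements are noisy and out of date, and each user follows its own timer.

Coucheney, Gaujal and Mertikopoulos [2] treated this setting with matrix exponential learning adjusted by a temperature $\tau>0$ (see also [3]). Their main theorem assumes bounded i.i.d. errors, bounded delays, and a recurrent Markov schedule in which every user updates at a positive rate. It gives almost sure convergence to within $\varepsilon(\tau)$ of an optimum, without a rate.

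Mertikopoulos and Moustakas [4] later obtained exact convergence at $\tau=0$ for errors of bounded variance, under the same kind of schedule and delays. For simultaneous updates, they also proved an $O(n^{-1/2})$ bound on the time-averaged sum rate. The same order is attainable asynchronously from scalar feedback [5], and a faster rate is known at extreme points under an additional strong stability hypothesis [6]. To our knowledge, $n^{-1/2}$ is the best rate available for this problem without such a hypothesis.

In this paper, we replace the exponential map by a smoothed water-filling map whose temperature decreases with each user's own update count. The users need the same information as before, and we obtain the following results.

- For almost every channel, the capacity gap of the current iterate is almost surely $O(\log^{1+\varepsilon}n/n)$. This holds for unbiased errors of bounded variance, positive update rates and delays $O(n/\log n)$ (Corollary 4). It is optimal up to the logarithm for Gaussian errors (Theorem 7).
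- The schedule may be adversarial and the errors may have infinite variance. It suffices that all users update infinitely often, that the errors are unbiased with a bounded moment of order $p>1$, and that the total step size taken during a delay vanishes. We then get exact convergence for every channel, and a rate in terms of the schedule for almost every channel (Theorem 3).
- The algorithm of [4] has neither property. With steps $n^{-\alpha}$, $1/2<\alpha\le1$, it cannot beat $n^{-2/3}$ on a set of channels of positive measure. It can also cycle away from the optimum under a suitable schedule (Proposition 2).

Several ingredients come from earlier work. At zero temperature and with simultaneous updates, our scheme is the stochastic gradient method of Qiu, Jiang and Milzarek [7], which is based on Robinson's normal map. The smoothing is that of Chen and Harker [8], and we analyze it with the local norms of interior-point theory [9]. Rates of order $1/n$ are classical for synchronous strongly convex problems [10], and unbounded delays were treated in [11] with a shared step counter.

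Generic quadratic growth is known for linear perturbations of the objective [12, 13]; we adapt the use of Alexandrov's theorem in [12] to perturbations of the channel. Arbitrary update orders have been studied in noiseless relaxation and projection methods [14, 15], and we borrow from them the principle that a small gain forces a small displacement. Here that principle has to hold at the scale of the noise, with delays, at the boundary of the semidefinite cone.

## 2 System Model

Consider $K$ transmitters with $m_1,\dots,m_K$ antennas and a receiver with $m_0$ antennas. The receiver observes $\sum_kH_kx_k+z$, where $z$ is standard complex Gaussian noise and the channel $H=(H_1,\dots,H_K)$, $H_k\in\mathbb C^{m_0\times m_k}$, is static. After absorbing the power budgets into $H$, user $k$ chooses a covariance matrix in $\mathcal X_k=\{Q_k\succeq0:\operatorname{tr}Q_k=1\}$. The sum rate problem is

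$$\text{maximize }\ \Phi(Q)=\log\det W(Q)\ \text{ over }\ \mathcal X=\prod\nolimits_k\mathcal X_k,\qquad W(Q)=I+\sum\nolimits_kH_kQ_kH_k^\dagger. \tag{P}$$

We write $\Delta(Q)=\max\Phi-\Phi(Q)$ for the capacity gap and $V_k(Q)=H_k^\dagger W(Q)^{-1}H_k$ for the gradient of $\Phi$ in $Q_k$.

We use the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^\dagger B)$, summed over users for profiles, and its norm $\|\cdot\|$. The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $H$ and its dimensions.

The gradient $V$ is bounded and Lipschitz on $\mathcal X$. Moreover, $W$ ranges over a compact convex set of matrices $\succeq I$, on which $\log\det$ is strongly concave and inversion is Lipschitz. Hence

$$\|V(Q')-V(Q)\|^2+\|W(Q')-W(Q)\|^2\le C\big[\langle V(Q),Q'-Q\rangle-\Phi(Q')+\Phi(Q)\big]. \tag{1}$$

At step $n=0,1,\dots$, the users transmit with $Q(n)$. We abbreviate $\Phi(Q(n))$, $\Delta(Q(n))$ and $V(Q(n))$ to $\Phi(n)$, $\Delta(n)$ and $V(n)$. Each user in a set $\mathcal K_n$ then updates on the basis of a measurement

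$$\hat V_k(n)=V_k\big(Q_1(n-d_{k1}(n)),\dots,Q_K(n-d_{kK}(n))\big)+\Xi_k(n), \tag{2}$$

where $\Xi_k(n)$ is a Hermitian error and $0\le d_{k\ell}(n)\le n$. Put $d(n)=\max_{k,\ell}d_{k\ell}(n)$.

Let $N_k(n)$ count the updates of user $k$ before step $n$, and let $N(n)=\min_kN_k(n)$. Given step sizes $(\gamma_j)_{j\ge0}$, set

$$\gamma_k(n)=\gamma_{N_k(n)}\mathbb 1(k\in\mathcal K_n),\qquad t_k(s,n)=\sum_{s\le i<n}\gamma_k(i),\qquad t(s,n)=\sum_kt_k(s,n).$$

## 3 The dynamics of annealed water-filling

The sum rate depends on $Q$ only through $W(Q)$, so it is not strictly concave when $\sum_k(m_k^2-1)>m_0^2$. Even so, it typically has curvature at its maximum. Call a channel *regular* if (P) has a solution $Q^*$ such that

$$\|Q-Q^*\|^2\le C\,\Delta(Q)\qquad\text{for all }Q\in\mathcal X. \tag{3}$$

**Proposition 1.** *For any numbers of users and antennas, Lebesgue-almost every channel is regular.*

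The proof is in Appendix B. In particular, a channel drawn from any distribution with a density is almost surely regular.

Exponential learning does not take full advantage of this property. The scheme of [2] is

$$Y_k(n+1)=Y_k(n)+\gamma_k(n)\big[\hat V_k(n)-\tau Y_k(n)\big],\qquad Q_k=\frac{\exp Y_k}{\operatorname{tr}\exp Y_k}. \tag{XL}$$

For $\tau>0$, its limit maximizes a perturbed objective. For $\tau=0$, which is the algorithm of [4], Appendix C establishes two other limitations.

**Proposition 2.** *Consider (XL) with $\tau=0$ and no delays.*

*(a) Let $K=1$, $m_0=2$, $m_1=3$, and let $H$ be regular with an optimum of rank 2, as is almost every channel near $[I_2\ 0]$. Suppose that $Y(0)=0$, that the user updates at every step with $\gamma_j=(j+1)^{-\alpha}$, $1/2<\alpha\le1$, and that the errors are i.i.d. standard Gaussian. Then $\limsup n^{2/3}\Delta(n)>0$ almost surely. If $\alpha=1$, then $\liminf\Delta(n)\log^2n>0$ almost surely.*

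*(b) There is a seven-user channel with the following property. For any steps $\gamma_j\in(0,1]$ with $\gamma_j\to0$ and $\sum_j\gamma_j=\infty$, there are initial scores and a schedule such that all users update infinitely often, all measurements are exact, and $\liminf\Delta(n)>0$.*

Both limitations arise because the eigenvectors of a large score matrix rotate slowly. We therefore use a map that can approach singular covariances with bounded scores.

For $\tau>0$ and a Hermitian matrix $Y$, define

$$\Lambda_\tau(Y)=\tfrac12\Big[Y-\mu I+\big((Y-\mu I)^2+4\tau I\big)^{1/2}\Big],$$

where $\mu$ is the unique real number for which the trace equals 1. This matrix is positive-definite. As $\tau\to0$, it tends to the water-filling $[Y-\mu I]_+$ of the eigenvalues of $Y$.

Given temperatures $(\tau_j)_{j\ge0}$, put $\tau_k(n)=\tau_{N_k(n)}$. *Annealed water-filling* starts from arbitrary Hermitian scores and follows the recursion

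$$Y_k(n+1)=Y_k(n)+\gamma_k(n)\big[\hat V_k(n)+Q_k(n)-Y_k(n)\big],\qquad Q_k(n)=\Lambda_{\tau_k(n)}(Y_k(n)). \tag{AWF}$$

The definition of $\Lambda_\tau$ gives, at every step,

$$Y_k-Q_k=\mu_kI-\tau_kQ_k^{-1}. \tag{4}$$

Up to a multiple of $I$, the adjustment term $Q_k-Y_k$ is thus the gradient of the vanishing barrier $\tau_k\log\det Q_k$. It also follows from (4) that, for all $Q_k'\in\mathcal X_k$,

$$\langle Y_k-Q_k,\,Q_k'-Q_k\rangle=m_k\tau_k-\tau_k\operatorname{tr}(Q_k^{-1}Q_k')\le m_k\tau_k. \tag{5}$$

## 4 Stochastic approximation with asynchronous updates

### 4.1 Convergence and rates

Let $(\mathcal F_n)$ be a filtration such that $Y(n)$, $\mathcal K_n$ and the delays at step $n$ are $\mathcal F_n$-measurable, and $\Xi(n)$ is $\mathcal F_{n+1}$-measurable. The schedule and the delays may therefore depend on the entire past. Fix $p\in(1,2]$ and consider the following assumptions.

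**(A1)** $\mathbb E[\Xi_k(n)\mid\mathcal F_n]=0$ and $\mathbb E[\|\Xi_k(n)\|^p\mid\mathcal F_n]\le\sigma^p$ for a constant $\sigma$.

**(A2)** Almost surely, $N(n)\to\infty$ and $t(n-d(n),n)\to0$.

**(A3)** The steps satisfy $\gamma_j\in(0,1]$ and $\sum_j\gamma_j=\infty$. The temperatures decrease to 0, with $\tau_{j+1}/\tau_j\to1$ and $\sum_j(\gamma_j/\sqrt{\tau_j})^p<\infty$.

**(A4)** $\sum_{i\ge j}\gamma_i^p=O\big(\tau_j^{p/2}(\gamma_0+\dots+\gamma_j)^{-\nu}\big)$ for some $\nu>1$.

Only the first two concern the environment. If the delays are bounded, (A2) asks only that every user update infinitely often.

The last two are conditions on the algorithm's parameters. For $\varepsilon\in(0,1]$ and $j_0=j_0(p,\varepsilon)$ large enough, they hold for the channel-independent choice

$$\gamma_j=\frac{\log^{\varepsilon/4}(j+j_0)}{j+j_0},\qquad\tau_j=\left(\frac{\log^{1+\varepsilon}(j+j_0)}{(j+j_0)^{p-1}}\right)^{2/p}. \tag{6}$$

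Indeed, $(\gamma_j/\sqrt{\tau_j})^p=O(j^{-1}\log^{-1-\varepsilon/2}j)$ and $\tau_j^{-p/2}\sum_{i\ge j}\gamma_i^p=O(\log^{-1-\varepsilon/2}j)$, while $\sum_{i\le j}\gamma_i$ has order $\log^{1+\varepsilon/4}j$.

To measure the progress of a schedule, we divide it into *rounds*. Let $n_0=0$, and let $n_{r+1}$ be the first $n$ such that $t_k(n_r,n)\ge1$ for every $k$. Put $R(n)=\max\{r:n_r\le n\}$. Finally, let $\eta_r=\tau_{N(n_r)}$ be the temperature of the least advanced user at the start of round $r$.

**Theorem 3.** *Under (A1)–(A3), the iterates of (AWF) have the following properties.*

*(i) For every channel, $\Delta(n)\to0$ almost surely. Hence $Q(n)$ converges to the solution set of (P).*

*(ii) If (A4) also holds, then for every regular channel, and so for almost every channel, there is $q=q(H)\in(0,1)$ such that almost surely*

$$\Delta(n)+\|Q(n)-Q^*\|^2=O\Big(\max_{0\le r\le R(n)}q^{R(n)-r}\,\eta_r\Big). \tag{7}$$

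The gap thus decays geometrically in the number of rounds, down to the temperature of the least advanced user. The delays affect only the implied constant, which is random.

**Corollary 4.** *Assume (A1) and use the parameters (6). Suppose that, almost surely, each $N_k(n)/n$ has a positive limit and $d(n)=O(n/\log n)$. Then $\Delta(n)=O(\tau_n)$ almost surely on every regular channel. In particular, for errors of bounded variance,*

$$\Delta(n)=O\big(\log^{1+\varepsilon}n\,/\,n\big).$$

*Proof.* We have $t(n-d(n),n)=O(d(n)\log^{\varepsilon/4}n/n)\to0$, so (A2) holds. For every $\lambda>1$ and every $k$, we have $t_k(n,\lceil\lambda n\rceil)\to\infty$. Hence $n_{r+1}/n_r\to1$ and $\eta_{r+1}/\eta_r\to1$. The sequence $q^{-r}\eta_r$ is then eventually increasing and unbounded. For large $n$, the maximum in (7) is therefore $\eta_{R(n)}=O(\tau_n)$. □

*Remark.* Corollary 4 covers the errors, schedules and delays of [2, Theorems 5 and 6]. Its conclusion is asymptotic and is not uniform in $H$, so it does not replace the finite-time bounds of [4, 5].

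### 4.2 Proof of the main theorem

Fix a solution $Q^*$ of (P) and define the residual $Z_k(n)=V_k(n)+Q_k(n)-Y_k(n)$. For $r\ge1$, let

$$\rho_r=\sqrt{\eta_r}+\sup_{n\ge n_{r-1}}\big(\|Z(n)\|+\|Q(n)-Q^*\|\big),\qquad\delta_r=\sup_{n\ge n_r}t(n-d(n),n+1).$$

Both sequences are nonincreasing, and $\delta_r\to0$ by (A2) and (A3). Concavity and (5) give

$$\Delta(n)\le\langle V(n),Q^*-Q(n)\rangle\le C\rho_r^2\qquad(n\ge n_r). \tag{8}$$

The theorem rests on two propositions, which we prove in Appendix A. The first accounts for the noise and the delays.

**Proposition 5.** *Assume (A1)–(A3). Almost surely, $\rho_1<\infty$, and there are numbers $g(i)\ge0$, with sums $G(s,n)=\sum_{s\le i<n}g(i)$, for which infinitely many $r$ are good in the following sense. We have $\delta_r\le1$ and, with $s=n_r$, for all $\rho\ge\rho_r$, $n\ge s$ and $k$,*

$$\Phi(n)-\Phi(s)\ge\tfrac14G(s,n)-C\kappa\rho^2, \tag{9}$$

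$$\|Q_k(n)-Q_k(s)\|^2\le C\big(1+t_k(s,n)\big)\big(G(s,n)+\kappa\rho^2\big), \tag{10}$$

$$\begin{aligned}\|Y_k(n)-V_k(s)-Q_k(s)\|\le{}&e^{-t_k(s,n)}\rho+C\sqrt{G(s,n)+\kappa\rho^2}\\&+\max_{s\le i\le n}\big(\|V_k(i)-V_k(s)\|+\|Q_k(i)-Q_k(s)\|\big),\end{aligned} \tag{11}$$

*where $\kappa=\sqrt{\eta_r}/\rho+\delta_r$. Under (A4), all sufficiently large $r$ are good.*

Note that $\kappa\le2$ and $\eta_r\le\rho\sqrt{\eta_r}\le\kappa\rho^2$. The second proposition says that a small gain over several rounds implies near-optimality, however the updates are interleaved.

**Proposition 6.** *Let $r$ be good, and let $\rho,\kappa$ be as above. For every integer $T\ge1$, with $C$ independent of $T$,*

$$\Delta(n_r)\le C\rho^2x^{2^{1-K}},\qquad\text{where}\quad x=e^{-T}+\sqrt{T\big(\kappa+G(n_r,n_{r+T})/\rho^2\big)}.$$

*Proof of Theorem 3.* (i) Take $\rho=\rho_1$, so that $\kappa\to0$ as $r\to\infty$. Applying (9) at one good index shows that $\sum_ig(i)<\infty$, and hence $G(n_r,\infty)\to0$. In Proposition 6, let $r\to\infty$ along good indices and then let $T\to\infty$. This gives $\Delta(n_r)\to0$ along good indices. At these indices, (9) gives $\sup_{n\ge n_r}\Delta(n)\le\Delta(n_r)+C\kappa\rho^2$, so $\Delta(n)\to0$.

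(ii) Let $r$ be so large that all indices from $r$ on are good. Put $\rho=\rho_r$ and $\kappa=\sqrt{\eta_r}/\rho_r+\delta_r$. By monotonicity, the conclusions of both propositions hold at every $r'\ge r$ with these same values.

By (8) and (9), $G(n_r,\infty)\le C\rho^2$. Given integers $T,J\ge1$, some $r'=r+jT$ with $0\le j<J$ therefore satisfies $G(n_{r'},n_{r'+T})\le C\rho^2/J$. Let $s=n_{r'}$. Proposition 6 yields

$$\Delta(s)\le C\rho^2\Big(e^{-T}+\sqrt{T(\kappa+C/J)}\Big)^{2^{1-K}}. \tag{12}$$

For all $n\ge s$, (9) and (3) give

$$G(s,n)+\|Q(n)-Q^*\|^2\le C\big(\Delta(s)+\kappa\rho^2\big).$$

The same bound then holds for $\|Q(n)-Q(s)\|^2$ and $\|V(n)-V(s)\|^2$. For $n\ge n_{r'+T}$, every $t_k(s,n)$ is at least $T$, so (11) gives

$$\|Z(n)\|^2\le C\big(e^{-2T}\rho^2+\Delta(s)+\kappa\rho^2\big).$$

With $L=JT+1$, it follows that

$$\rho_{r+L}^2\le\rho_{r'+T+1}^2\le C\big(e^{-2T}+\kappa\big)\rho_r^2+C\Delta(s). \tag{13}$$

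Choose $T$ large, then $J$ large, then $\kappa_0>0$ small, all depending only on $H$. By (12) and (13), we can arrange that $\rho_{r+L}^2\le\rho_r^2/4$ whenever $\kappa\le\kappa_0$. If instead $\kappa>\kappa_0$ and $r$ is so large that $\delta_r\le\kappa_0/2$, then $\rho_{r+L}\le\rho_r\le2\sqrt{\eta_r}/\kappa_0$. Thus

$$\rho_{r+L}^2\le\max\{\rho_r^2/4,\ C\eta_r\}\qquad\text{for all large }r.$$

Iterating gives $\rho_R^2=O(\max_{r\le R}q^{R-r}\eta_r)$ with $q=4^{-1/L}$. Now (7) follows from (8) and (3). □

## 5 Algorithms and performance limits

### 5.1 Algorithmic implementation

Each transmitter runs the following routine on its own timer.

**Algorithm 1** Annealed water-filling

1. Set $j\leftarrow0$, choose a Hermitian $Y$, and set $Q\leftarrow\Lambda_{\tau_0}(Y)$.
2. At each update event:
   - obtain a gradient estimate $\hat V$;
   - set $Y\leftarrow(1-\gamma_j)Y+\gamma_j(\hat V+Q)$ and $j\leftarrow j+1$;
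   - transmit with $Q\leftarrow\Lambda_{\tau_j}(Y)$.

An update requires one eigendecomposition and the solution of one monotone scalar equation for $\mu$. The user needs no time stamps, no global counter and no knowledge of the other users.

### 5.2 A lower bound

The power of $n$ in Corollary 4 for bounded variance cannot be improved, even by a central controller without delays.

**Theorem 7.** *Suppose that some $m_k\ge2$, that all users measure at every step without delay, and that the errors are i.i.d. standard Gaussian Hermitian matrices. Consider any algorithm, possibly randomized, that chooses $Q(n)\in\mathcal X$ as a measurable function of all measurements made before step $n$. Then the set of channels on which $n\Delta(n)\to0$ in probability has Lebesgue measure zero.*

The proof, in Appendix B, adapts Le Cam's classical argument that superefficiency is confined to null sets.

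## 6 Conclusions

Under (A1)–(A3), annealed water-filling removes the bias of adjusted exponential learning and needs no assumption on the users' relative update rates. In the setting of Corollary 4 with bounded variance, it is within a logarithmic factor of the best possible rate on almost every channel.

We have not obtained a rate on the exceptional null set of channels, and the logarithmic gap between Corollary 4 and Theorem 7 remains open. Our constants also deteriorate rapidly with $K$, because of the exponent in Proposition 6.

## A Appendix: Convergence of annealed water-filling

We first linearize a single update. Let $Q=\Lambda_\tau(Y)$ and $Q'=\Lambda_{\tau'}(Y')$ be $m\times m$ matrices, with $\tau'\le\tau$. On traceless Hermitian matrices, define the inner product

$$\langle D,D'\rangle_\circ=\langle D,D'\rangle+\tau'\operatorname{tr}(Q^{-1}DQ^{-1}D').$$

For Hermitian $U$, let $\mathcal PU$ be the traceless Hermitian matrix with $\langle\mathcal PU,D\rangle_\circ=\langle U,D\rangle$ for all traceless Hermitian $D$. Then $\mathcal PI=0$, and $\langle U,\mathcal PU'\rangle$ is a positive-semidefinite symmetric form with seminorm $|U|=\|\mathcal PU\|_\circ$. By duality,

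$$\|\mathcal PU\|\le|U|\le\min\big\{\|U\|,\ \|Q^{1/2}UQ^{1/2}\|/\sqrt{\tau'}\big\}. \tag{14}$$

**Lemma 8.** *Let $w=\|Y'-Y\|$, $c=(\tau-\tau')\sqrt{m/\tau'}$ and $D=Q'-Q$. If $w+c\le\sqrt{\tau'}/4$, then*

$$\|D\|_\circ\le\tfrac43(w+c),\qquad\|D-\mathcal P(Y'-Y)\|\le c+3(w+c)^2/\sqrt{\tau'},$$

$$\log\det Q'-\log\det Q\ge\langle Q^{-1},D\rangle-\|D\|_\circ^2/\tau'.$$

*Proof.* Put $U=Y'-Y-(\tau-\tau')Q^{-1}$ and $E=Q^{-1/2}DQ^{-1/2}$. Then $I+E\succ0$ and $\|E\|\le\|D\|_\circ/\sqrt{\tau'}$. By (14), $|(\tau-\tau')Q^{-1}|\le c$ and $|U|\le w+c$. Subtracting the two instances of (4) gives, modulo multiples of $I$,

$$D+\tau'Q^{-1/2}E(I+E)^{-1}Q^{-1/2}=U. \tag{15}$$

Pairing with $D$, we get

$$\frac{\|D\|_\circ^2}{1+\|E\|}\le\|D\|^2+\tau'\operatorname{tr}\big(E^2(I+E)^{-1}\big)\le|U|\,\|D\|_\circ.$$

Thus $\|D\|_\circ\le|U|+\|D\|_\circ/4$. This proves the first claim and shows that $\|E\|\le1/3$.

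Since $E(I+E)^{-1}=E-E^2(I+E)^{-1}$, applying $\mathcal P$ to (15) gives

$$D-\mathcal PU=\tau'\,\mathcal P\big(Q^{-1/2}E^2(I+E)^{-1}Q^{-1/2}\big).$$

By (14), this has norm at most $\frac32\sqrt{\tau'}\|E\|^2$, and the second claim follows. For the third, apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/3$, to the eigenvalues of $E$. □

We use two standard facts. First, a martingale $M$ in a Euclidean space with $M_0=0$ satisfies

$$\mathbb E\sup\nolimits_n\|M_n\|^p\le C_p\sum\nolimits_n\mathbb E\|M_{n+1}-M_n\|^p\qquad(1<p\le2), \tag{16}$$

by the Burkholder–Davis–Gundy inequality. Second, for $0\le z_s\le\dots\le z_{n-1}$, summation by parts gives

$$\Big\|\sum_{s\le i<n}z_ia_i\Big\|\le2z_{n-1}\max_{s\le l\le n}\Big\|\sum_{s\le i<l}a_i\Big\|. \tag{17}$$

*Proof of Proposition 5.* Let $\mathcal P_{k,i}$ and $|\cdot|_{k,i}$ correspond to $Q=Q_k(i)$ and $\tau'=\tau_k(i+1)$. They are $\mathcal F_i$-measurable. Let $b_k(i)=\hat V_k(i)-\Xi_k(i)-V_k(i)$ be the error caused by the delays, which is bounded. Define

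$$g(i)=\sum_k\gamma_k(i)\,|Z_k(i)|_{k,i}^2,\qquad B(s,n)=\sum_{s\le i<n}\sum_k\gamma_k(i)\|b_k(i)\|^2.$$

*Step 1: the scores are bounded.* Fix $k$ and $s\le n$. Put $\Pi_i=\prod_{i\le l<n}(1-\gamma_k(l))$ and $\pi_i=\gamma_k(i)\Pi_{i+1}$. Then

$$Y_k(n)=\Pi_sY_k(s)+\sum_{s\le i<n}\pi_i\big[V_k(i)+Q_k(i)+b_k(i)+\Xi_k(i)\big], \tag{18}$$

where $\Pi_s+\sum_i\pi_i=1$ and $\Pi_s\le e^{-t_k(s,n)}$. Since $\sum_j\gamma_j^p<\infty$, (16) shows that the partial sums of $\sum_i\gamma_k(i)\Xi_k(i)$ are almost surely bounded. By (17) and (18) with $s=0$, so is $Y_k$. Hence $\rho_1<\infty$.

*Step 2: linearization.* Let $w_i$, $c_i$ and $D_k(i)$ be the quantities of Lemma 8 for user $k$ at step $i$. They vanish if $k\notin\mathcal K_i$. By (A1) and (A3), the series

$$\sum_i\gamma_k(i)^p\,\tau_k(i+1)^{-p/2}\big(1+\|\Xi_k(i)\|^p\big)$$

has finite expectation. With Step 1, this shows that $w_i/\sqrt{\tau_k(i+1)}$ is almost surely $p$-summable, and hence square-summable. Also $c_i/\sqrt{\tau_k(i+1)}\to0$, because $\tau_{j+1}/\tau_j\to1$.

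From now on, let $s=n_r$ and $\eta=\eta_r$. For large $r$, we have $\sum_{i\ge s}w_i^2/\tau_k(i+1)\le1$. Moreover, for all $i\ge s$, Lemma 8 applies and $\tau_k(i)\le2\tau_k(i+1)$. In particular, $c_i\le C\big(\sqrt{\tau_k(i)}-\sqrt{\tau_k(i+1)}\big)$, so $\sum_{i\ge s}c_i\le C\sqrt\eta$. Since $\tau_k(i)\le\eta$, the lemma gives

$$D_k(i)=\gamma_k(i)\,\mathcal P_{k,i}\big[Z_k(i)+b_k(i)+\Xi_k(i)\big]+e_k(i), \tag{19}$$

$$\sum_{i\ge s}\|e_k(i)\|\le C\sqrt\eta,\qquad\sum_{i\ge s}\|D_k(i)\|_\circ^2\le C\eta. \tag{20}$$

*Step 3: the noise.* Let $\delta\in(0,1)$ be a constant, to be fixed in Step 4. Define stopping times by $l_0=s$ and $l_{a+1}=\min\{n:t(l_a,n)\ge\delta\}$. Put $z_i=\sqrt\eta+\max_{s\le l\le i}\|Z(l)\|$ and $\xi_k(i)=\gamma_k(i)\mathcal P_{k,i}\Xi_k(i)$. Call $r$ *quiet* if, for every $k$, each of the following is at most $\sqrt\eta$:

$$\sup_n\Big\|\sum_{s\le i<n}\gamma_k(i)\Xi_k(i)\Big\|,\qquad\sup_n\Big\|\sum_{s\le i<n}\xi_k(i)\Big\|,$$

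$$\sup_n\Big|\sum_{s\le i<n}\frac{\langle Z_k(i),\xi_k(i)\rangle}{z_i}\Big|,\qquad\Big(\sum_a\max_{l_a\le n\le l_{a+1}}\Big\|\sum_{l_a\le i<n}\xi_k(i)\Big\|^p\Big)^{1/p}.$$

All the sums over $i$ are martingales whose increments have norm at most $\gamma_k(i)\|\Xi_k(i)\|$. By (16), the $p$-th moment of each quantity given $\mathcal F_s$ is at most $C_p\sigma^p\sum_{j\ge N(s)}\gamma_j^p$.

Every user has accumulated a total step size of at least $r$ by time $s$. By Markov's inequality, the probability that $r$ is not quiet is therefore at most

$$4KC_p\sigma^p\,\sup\Big\{\tau_j^{-p/2}\sum\nolimits_{i\ge j}\gamma_i^p\ :\ \gamma_0+\dots+\gamma_j\ge r\Big\}.$$

This tends to 0 by (A3), so almost surely infinitely many $r$ are quiet. Under (A4) it is $O(r^{-\nu})$, so all large $r$ are quiet by the Borel–Cantelli lemma.

It remains to show that every sufficiently large quiet $r$ is good. We may assume $\delta_r<\delta$. Fix $\rho\ge\rho_r$ and $n\ge s$, and write $G=G(s,n)$ and $B=B(s,n)$.

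*Step 4: the delays.* Each block satisfies $t(l_a,l_{a+1})\le2\delta$. Let $o_a$ be the diameter of $\{Q(i):l_a\le i\le\min(l_{a+1},n)\}$, taken to be 0 if this set is empty or $a=-1$. Sum (19) within each block and apply the Cauchy–Schwarz inequality to the terms in $Z$ and $b$. With (14), (20) and the fourth quietness bound, which also controls the sum of squares because $p\le2$, we obtain

$$\sum\nolimits_ao_a^2\le C\delta(G+B)+C\eta.$$

Consider first the indices $i\ge s$ with $i-d(i)<s$. Each satisfies $t(s,i+1)\le\delta_r$, so their total step size is at most $\delta_r$. Since $t(n_{r-1},s)\ge1>\delta_r$, each also satisfies $i-d(i)>n_{r-1}$, and hence $\|b_k(i)\|\le C\rho$. These indices contribute at most $C\delta_r\rho^2$ to $B$.

For any other $i\in[l_a,l_{a+1})$ with $i<n$, the window $[i-d(i),i]$ lies in block $a$ and its predecessor, because $\delta_r<\delta$. Thus $\|b_k(i)\|\le C(o_{a-1}+o_a)$. Altogether,

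$$B\le C\delta_r\rho^2+C\delta\sum\nolimits_ao_a^2\le C_0\delta^2(G+B)+C\kappa\rho^2,$$

where $C_0$ does not depend on $\delta$. Fixing $\delta$ so that $C_0\delta^2\le1/3$ gives

$$B\le\tfrac12G+C\kappa\rho^2. \tag{21}$$

*Step 5: proof of (10) and (11).* Summing (19) gives

$$\|Q_k(n)-Q_k(s)\|\le\sqrt{t_k(s,n)}\,\big(\sqrt G+\sqrt B\big)+C\sqrt\eta,$$

and (10) follows from (21).

For (11), subtract $V_k(s)+Q_k(s)$ from (18). The initial term becomes $-\Pi_sZ_k(s)$, which has norm at most $e^{-t_k(s,n)}\rho$. The terms in $V_k$ and $Q_k$ give the maximum in (11). Since $\pi_i\le\gamma_k(i)$ and $\sum_i\pi_i\le1$, the delay term has norm at most $\sqrt B$. By (17), the noise term has norm at most $2\sqrt\eta$.

*Step 6: proof of (9).* Let $\ell_k(i)=\log\det Q_k(i)-\log\det Q_k(s)$, and put

$$\Theta=\sum_k\sum_{s\le i<n}\tau_k(i)\big[\ell_k(i+1)-\ell_k(i)\big].$$

By (4), $Z_k$ equals $V_k+\tau_kQ_k^{-1}$ modulo $I$. The Lipschitz continuity of $V$, the last claim of Lemma 8 and (20) therefore give

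$$\Phi(n)-\Phi(s)+\Theta\ge\sum_k\sum_{s\le i<n}\langle Z_k(i),D_k(i)\rangle-C\eta.$$

Insert (19). The terms in $Z$ and $b$ contribute at least $(G-B)/2$. The remainders contribute at least $-C\rho\sqrt\eta$. So does the noise, by the third quietness bound, (17) and $z_i\le\rho$. Using (21), we get

$$\Phi(n)-\Phi(s)+\Theta\ge\tfrac14G-C\kappa\rho^2. \tag{22}$$

To bound $\Theta$, let $a_k(i)=\tau_k(s)\operatorname{tr}\big(Q_k(s)^{-1}Q_k(i)\big)$ and $A=\sup_{i\ge s}\sum_ka_k(i)$. This supremum is finite because $Q_k(s)\succ0$. Applying $\log x\le\sqrt x$ to the eigenvalues of $Q_k(s)^{-1}Q_k(i)$ gives $\ell_k(i)\le\sqrt{m_ka_k(i)/\tau_k(s)}$. Since $\tau_k$ is nonincreasing and $\ell_k(s)=0$, summation by parts yields

$$\Theta\le\sum\nolimits_k\tau_k(s)\max_{s\le i\le n}\ell_k(i)\le C\sqrt{\eta A}.$$

On the other hand, concavity and the equality in (5) give

$$\Phi(n)-\Phi(s)\le\langle Z(s),Q(n)-Q(s)\rangle+\sum\nolimits_k\big(m_k\tau_k(s)-a_k(n)\big)\le C\rho^2-\sum\nolimits_ka_k(n).$$

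Comparing with (22) and taking the supremum over $n$ gives $A\le C\rho^2+C\rho\sqrt A$. Hence $A\le C\rho^2$ and $\Theta\le C\rho\sqrt\eta\le C\kappa\rho^2$. Now (9) follows from (22). □

*Proof of Proposition 6.* By (8), we may assume $x\le1$, so that $\kappa\le x$ and $\eta_r\le x\rho^2$. Let $s=n_r$, and let $s_k$ be the first index with $t_k(s,s_k)\ge T$. Relabel the users so that $s_1\le\dots\le s_K\le n_{r+T}$, and put

$$v_k=\rho^{-1}\max_{s\le i\le s_k}\|V(i)-V(s)\|.$$

Since $t_k(s,s_k)\le T+1$, (10) gives $\|Q_k(i)-Q_k(s)\|\le Cx\rho$ for $s\le i\le s_k$. In particular, $v_1\le Cx$. Writing $V_k(s)=Z_k(s)+(Y_k(s)-Q_k(s))$ and using (5), we also get

$$\langle V_k(s),Q_k(i)-Q_k(s)\rangle\le Cx\rho^2\qquad(s\le i\le s_k). \tag{23}$$

After time $s_k$, user $k$ may make arbitrarily many updates, so we need a bound that does not count them. By (11),

$$\big\|V_k(s)-\big(Y_k(s_k)-Q_k(s_k)\big)\big\|\le C(x+v_k)\rho.$$

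Let $Q_k'\in\mathcal X_k$ satisfy $\|Q_k'-Q_k^*\|\le\rho$, so that $\|Q_k'-Q_k(s_k)\|\le2\rho$. Then (5) at time $s_k$ gives $\langle V_k(s),Q_k'-Q_k(s_k)\rangle\le C(x+v_k)\rho^2$. Adding (23) with $i=s_k$, we obtain

$$\langle V_k(s),Q_k'-Q_k(s)\rangle\le C(x+v_k)\rho^2. \tag{24}$$

Now let $k<K$ and $s\le i\le s_{k+1}$. Apply (24) with $Q_\ell'=Q_\ell(i)$ to the users $\ell\le k$, and (23) to the others. This gives $\langle V(s),Q(i)-Q(s)\rangle\le C(x+v_k)\rho^2$. By (9), we also have $\Phi(i)-\Phi(s)\ge-Cx\rho^2$. Inequality (1) then yields

$$v_{k+1}^2\le C(x+v_k).$$

By induction, $v_K\le Cx^{2^{1-K}}$. Finally, summing (24) with $Q_k'=Q_k^*$ gives

$$\Delta(s)\le\langle V(s),Q^*-Q(s)\rangle\le C(x+v_K)\rho^2.\qquad\square$$

## B Generic channels and the lower bound

*Proof of Proposition 1.* Write $\Phi(H,Q)$ to display the channel, and let $\Psi(H)=\max_Q\Phi(H,Q)$. The gradient of $\Phi$ in $H$ is $A(Q)$, where $A_k(Q)=2W(Q)^{-1}H_kQ_k$. The second derivatives of $\Phi$ in $H$ are locally bounded, uniformly in $Q$. On any ball, $\Psi$ therefore becomes convex after adding a large multiple of $\|H\|^2$.

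Alexandrov's theorem states that a convex function on an open subset of a Euclidean space has a second-order expansion almost everywhere. Fix a channel $H$ at which $\Psi$ has such an expansion and all $H_k\ne0$. For a large enough $M$, all $Q\in\mathcal X$ and all $\|E\|\le1$, we then have

$$\Phi(H,Q)+\langle A(Q),E\rangle-M\|E\|^2\le\Psi(H+E)\le\Psi(H)+\langle\nabla\Psi(H),E\rangle+M\|E\|^2.$$

Take $E=(A(Q)-\nabla\Psi(H))/(4M)$, enlarging $M$ so that $\|E\|\le1$ for all $Q$. This gives

$$\|A(Q)-\nabla\Psi(H)\|^2\le8M\Delta(Q).$$

In particular, $A(Q^*)=\nabla\Psi(H)$ for any solution $Q^*$. Moreover, (1) and the optimality condition $\langle V(Q^*),Q-Q^*\rangle\le0$ give $\|W(Q)-W(Q^*)\|^2\le C\Delta(Q)$. Since $2H_kQ_k=W(Q)A_k(Q)$, it follows that $\|H_k(Q_k-Q_k^*)\|^2\le C\Delta(Q)$. With $P$ the orthogonal projection onto $(\ker H_k)^\perp$, we obtain

$$\|P(Q_k-Q_k^*)\|\le C\sqrt{\Delta(Q)}.$$

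This controls every block of the Hermitian matrix $Q_k-Q_k^*$ except its compression to $\ker H_k$.

The matrix $Q_k^*$ maximizes $\langle V_k(Q^*),\cdot\rangle$ over $\mathcal X_k$, so it is supported on the top eigenspace of $V_k(Q^*)\ne0$. That eigenspace is orthogonal to $\ker H_k$. The remaining block is therefore $(I-P)Q_k(I-P)\succeq0$. Its norm is at most its trace, which equals $\operatorname{tr}\big(P(Q_k^*-Q_k)\big)\le C\sqrt{\Delta(Q)}$. This proves (3). □

*Proof of Theorem 7.* If the isotropic profile $(I/m_k)_k$ is optimal, then every $V_k$ at that profile is a multiple of $I$. This is a real-analytic condition on $H$. It fails when $m_k\ge2$ and $H_k$ has rank one, so it holds only on a null set. For almost every $H$, the unique optimum $Q^*(H)$ therefore fails to commute with some member of a fixed basis of the block-diagonal skew-Hermitian matrices.

Suppose the theorem is false. Then there are such a matrix $S$, a constant $c>0$ and a bounded set $\mathcal H$ of regular channels, of positive measure, on which $\|SQ^*-Q^*S\|\ge3c$ and $n\Delta(n)\to0$ in probability. By (3),

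$$f_n(H):=\mathbb P_H\big(\|Q(n)-Q^*(H)\|\ge c/\sqrt n\big)\to0\qquad(H\in\mathcal H).$$

Let $H^{(n)}=(H_ke^{S_k/\sqrt n})_k$. Its optimum is $e^{-S/\sqrt n}Q^*(H)e^{S/\sqrt n}$. For large $n$, this is at distance at least $2c/\sqrt n$ from $Q^*(H)$, uniformly on $\mathcal H$.

The gradient fields of $H$ and $H^{(n)}$ differ by $O(n^{-1/2})$, uniformly on $\mathcal H\times\mathcal X$. By the chain rule for Kullback–Leibler divergence, the two laws of the algorithm's history up to the choice of $Q(n)$ have divergence at most a constant $C_1$.

The Bretagnolle–Huber inequality states that $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $F$. Hence $f_n(H)+f_n(H^{(n)})\ge\frac12e^{-C_1}$.

The maps $H\mapsto H^{(n)}$ are rotations tending to the identity. They preserve measure, and the measure of $\{H\in\mathcal H:H^{(n)}\in\mathcal H\}$ tends to that of $\mathcal H$. Integrating over this set gives $\liminf\int_{\mathcal H}f_n>0$, which contradicts dominated convergence. □

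## C Limitations of exponential learning

*Proof of Proposition 2(a).* By [4, Theorem 1], the synchronous scheme converges almost surely to the solution set when the errors are unbiased with bounded variance and the steps are nonincreasing with $\sum_j\gamma_j^2<\sum_j\gamma_j=\infty$. Thus $Q(n)\to Q^*$.

Choose an orthonormal basis whose last vector spans $\ker H$, and split all matrices into blocks of sizes 2 and 1. Then $Q^*=\operatorname{diag}(Q^*_{11},0)$ with $Q^*_{11}\succ0$, and $V(Q^*)=\operatorname{diag}(\lambda I,0)$ with $\lambda>0$.

Let $t_n=t(0,n)$. The gradient always vanishes outside the upper left block. Almost surely, therefore, $Y_{22}$ converges, $Y_{12}$ converges to a nonzero Gaussian vector, and $Y_{11}=\lambda t_nI+o(t_n)$. The least eigenvalue $\mu$ of $Y$ stays bounded. Its eigenvector is $(x,1)$, where $x=-(Y_{11}-\mu I)^{-1}Y_{12}$ has norm of exact order $1/t_n$.

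The corresponding eigenvalue of $Q$ tends to 0, so $Q_{11}x+Q_{12}=o(\|x\|)$. Thus $\|Q_{12}\|$ also has exact order $1/t_n$, and (3) gives

$$\liminf t_n^2\,\Delta(n)>0. \tag{25}$$

This proves the claims for $\alpha\ge2/3$.

Let $\alpha<2/3$. The orthogonal complement of $(x,1)$ consists of the vectors $(v,-x^\dagger v)$. In the coordinate $v$, the matrices $Y$ and $Q$ act on it as $Y_{11}-Y_{12}x^\dagger$ and $Q_{11}-Q_{12}x^\dagger$. The former is the principal logarithm of the latter, up to a multiple of $I$. By (3) and (25), we thus have $Y_{11}=\log Q_{11}^*+O(\sqrt{\Delta(n)})$ modulo $I$. Also $V_{11}=\lambda I+O(\sqrt{\Delta(n)})$.

If $\Delta(n)=o(n^{-2/3})$, summing the recursion now shows that the traceless part of $n^{\alpha/2}\sum_{n\le i<n+n^\alpha}\gamma_i\Xi_{11}(i)$ tends to 0. These are Gaussian matrices with variance bounded away from 0, so this event has probability zero. □

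The next construction moves along nearly flat directions of the objective, a mechanism that also appears in the non-convergence examples of [16, 17].

*Proof of Proposition 2(b).* For $z\in\mathbb C$, let $M(z)=\begin{pmatrix}\operatorname{Re}z&\operatorname{Im}z\\\operatorname{Im}z&-\operatorname{Re}z\end{pmatrix}$. The receiver has two shared antennas and four private ones. The users are as follows.

- Users 1 and 2 have two antennas each and reach the shared antennas through $I_2$. For a score whose traceless part is $M(y_k)$, the covariance is $(I+M(\beta_k))/2$, with $\beta_k=\tanh|y_k|\cdot y_k/|y_k|$.
- User 3 has one antenna and contributes $\operatorname{diag}(1,0)$ on the shared antennas.
- There is one *helper* for each $u\in\{(\pm1\pm i)/\sqrt2\}$. Its first antenna reaches its own private antenna with unit gain. Its second reaches the shared antennas through a vector $v_u$ with $v_uv_u^\dagger=(I+M(u))/8$.

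The helpers start from zero scores. Then $W$ stays block-diagonal, and each helper's covariance has the form $\operatorname{diag}(1-\omega_u,\omega_u)$. The shared block of $W$ is

$$\Big(\tfrac52+\tfrac18\sum\nolimits_u\omega_u\Big)I+\tfrac12M(\zeta),\qquad\zeta=1+\beta_1+\beta_2+h,\qquad h=\tfrac14\sum\nolimits_u\omega_uu.$$

An update of user 1 or 2 with step $\gamma$ is $y_k\leftarrow y_k-\gamma c\zeta$, where $c$ lies between a positive absolute constant and $1/2$. An update of a helper increases $\log((1-\omega_u)/\omega_u)$ by an amount in $[\gamma/4,\gamma]$. Hence $\omega_u$ can be lowered to any small target, with a relative error that vanishes as the target tends to 0.

We build the schedule in cycles with scales $\epsilon=\epsilon_0,4^{-5}\epsilon_0,4^{-10}\epsilon_0,\dots$, where $\epsilon_0$ is small. All $o(\cdot)$ terms are uniform as $\epsilon\to0$. Users 1 and 2 alternate between an active role $a$ and a passive role $b$. Each cycle starts with

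$$\beta_a=-1+o(\epsilon),\qquad\beta_b=-1+o(\epsilon),\qquad|y_a|\ge\exp(\epsilon^{-2}). \tag{26}$$

The initial scores $y_1=y_2=-\exp(\epsilon_0^{-2})$ satisfy these conditions.

A cycle has five stages $j=0,\dots,4$. Stage $j$ begins by lowering all $\omega_u$ to $\epsilon'=4^{-j}\epsilon$, except possibly one, which is lowered to $2\epsilon'$. We can thus arrange either $h=o(\epsilon)$, or $h=\epsilon'u/4+o(\epsilon)$ for a chosen $u$.

In stages 0, 1, 3 and 4, user $a$ updates until $\arg y_a$, which starts near $\pi$, first passes $3\pi/2$, $2\pi$, $5\pi/2$ and $3\pi$ respectively. We choose $u$ so that $-u$ is the counterclockwise unit tangent at the midpoint of the quarter circle in question. Then $-\zeta=-\beta_a-\epsilon'u/4+o(\epsilon)$ has radial component $-1+o(1)$ and tangential component in $[\epsilon'/8,\epsilon']$.

While $|y_a|\ge\epsilon^{-2}$, each such update increases $\arg y_a$ by at least $\gamma c\epsilon'/(16|y_a|)$ and at most $1/|y_a|$. It decreases $\log|y_a|$, but by at most $2\gamma c/|y_a|$. Since $\sum_j\gamma_j=\infty$, each quarter turn ends after finitely many updates, and it lowers $\log|y_a|$ by $O(1/\epsilon)$. By (26), the bound $|y_a|\ge\epsilon^{-2}$ is maintained throughout. Each turn therefore ends with $\beta_a$ within $O(\epsilon^2)$ of its target.

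In stage 2, we have $\beta_a=1+O(\epsilon^2)$ and choose $h=o(\epsilon)$. Now user $b$ updates, following $y_b\leftarrow y_b+\gamma c(f-\beta_b)$ with the fixed vector $f=-(1+\beta_a+h)=-2+o(\epsilon)$. The component of $y_b$ along $f$ increases to infinity, and the transverse component does not increase in modulus. So $\beta_b$ stays near $-1$ and tends to $f/|f|$. We stop when it is within $\epsilon^2$ of this limit and $|y_b|\ge\exp(4^{10}\epsilon^{-2})$.

At the end of the cycle, (26) holds at the next scale with the roles exchanged. The new error bounds do not depend on those at the start of the cycle, so errors do not accumulate. We also let user 3 make one update per cycle, which has no effect.

All users then update infinitely often, while $\omega_u\to0$ and $|\zeta|\to1$. Consequently $\Phi(n)\to\log6+4\log2$. The feasible profile $\beta_1=\beta_2=-1/2$, $\omega_u=0$ has the larger value $\log(25/4)+4\log2$. □
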